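# The communication cost of smooth continuous Distributed Constraint Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies the worst-case communication needed to solve a continuous Distributed Constraint Optimization Problem (DCOP) to additive accuracy $\varepsilon$. Each agent owns one scalar variable, the utility functions have Hölder smoothness $s$, the constraint structure is fixed, and local computation is free.

Solvers that exchange only samples and optimal subtree utilities, as Distributed Bayesian (D-Bay) does, cannot beat an equidistant grid by more than a constant factor. Other messages can. For acyclic problems whose functions have at most $k+1$ arguments, and for $s>2k$, we give a deterministic solver that uses $\varepsilon^{-\alpha-o(1)}$ bits, where
$$\alpha=\frac1s+\frac{k(s-2)}{s^2}<\frac12 .$$
We also construct such a structure on which every randomized solver needs $\Omega(\varepsilon^{-\alpha})$ bits. For $2\le s\le 2k$, no exponent below the grid exponent $1/2$ holds for all these structures. For binary functions, we obtain the optimal exponent of deterministic solvers on every connected constraint graph.

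## 1. Introduction

Agents that orient sensors or position vehicles choose real-valued variables, and often coordinate them over links of limited capacity. The usual way to solve such a problem as a DCOP is to replace each domain by a grid. The messages then grow as the required accuracy increases.

Fransman, Sijs, Dol, Theunissen, and De Schutter (2020) proposed to exploit the regularity of the utility functions instead. In their D-Bay algorithm, an agent selects a sample by Bayesian optimization, and each child replies with the best utility that its subtree can reach. Their analysis concerns convergence for Lipschitz functions and gives no rate. This leaves open how much can be saved by a better kernel, by smoother utilities, or by different messages.

The difficulty is that maximization destroys smoothness. Even for smooth $f$, the function $V(x)=\max_y f(x,y)$ can have many corners. For scalar $x,y$ and $s\ge2$, there are two obvious messages. A grid of values of $V$ has about $\varepsilon^{-1/2}$ entries, and a description of all of $f$ has about $\varepsilon^{-2/s}$ entries. We show that neither is optimal for any $s>2$. On every tree other than a star, the optimal exponent is $2(s-1)/s^2$. For $s=4$, both obvious messages have exponent $1/2$, whereas the optimum is $3/8$.

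We make three contributions, all for a fixed structure as $\varepsilon\to0$. The first and main one is the optimal exponent for acyclic problems of bounded arity, taken over all such structures (Theorems 1 and 2). The second is a tight bound for solvers with the message format of D-Bay, whatever their kernel and acquisition function (Theorem 3). The third is a classification of binary constraint graphs for deterministic solvers (Theorem 4).

Section 2 discusses earlier work. Sections 3 and 4 give the model and the tools. The solver is presented in Section 5 and analyzed in Section 6. Section 7 treats binary graphs, and Section 8 concludes.

## 2. Continuous DCOP solvers

Three kinds of earlier methods are relevant.

**Grid-based solvers** apply a discrete algorithm such as DPOP (Petcu & Faltings, 2005). Hoang, Yeoh, Yokoo, and Rabinovich (2019) bound the resulting error for functions with bounded gradients. Their bound leads to tables with $O(\varepsilon^{-w})$ entries, where $w$ is the width of the pseudo-tree.

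**Sampling solvers**, such as D-Bay, request the entries of these tables adaptively.

**Function-based solvers** propagate formulas. Stranders, Farinelli, Rogers, and Jennings (2009) use piecewise linear functions, and Hoang et al. (2019) solve linear and quadratic problems on trees exactly. In optimal control, Gaubert, McEneaney, and Qu (2011) prune maxima of quadratics. They show that order $\varepsilon^{-d/2}$ quadratics with a common Hessian are needed in dimension $d$. For $d=1$, this is also the metric entropy of bounded Lipschitz convex functions (Bronshtein, 1976).

Lower bounds for arbitrary messages were studied by Tsitsiklis and Luo (1987) for convex problems. Maxima of smooth families were studied by Yomdin (1983). To our knowledge, the exponent in Theorems 1 and 2 has not appeared in this literature.

The proofs borrow several ideas:

- Replacing a function by Taylor polynomials and covering algebraic sets is Yomdin's method (see Yomdin & Comte, 2004).
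- Lemma 2 adapts the approximation of convex sets by Dudley (1974).
- Lemma 3 is a quantitative form of the monotonicity argument of McCann, Pass, and Warren (2012) in optimal transport.
- Lemma 4 is inspired by alternation arguments for upper envelopes (Sharir & Agarwal, 1995).
- Theorem 3 uses the hidden-peak argument of Nemirovski and Yudin (1983).

## 3. Distributed Constraint Optimization Problems

Let $s>0$, $m=\lceil s\rceil-1$, and $\sigma=\min\{s,2\}$. A function on a unit cube belongs to $\mathcal C^s$ if its partial derivatives of order at most $m$ are bounded by $1$, and those of order $m$ are $(s-m)$-Hölder with constant $1$. The Lipschitz setting is $s=1$.

A problem consists of the following elements.

- There are at least two agents, and agent $v$ owns a variable $x_v\in[0,1]$.
- A publicly known **structure** lists the scopes of the utility functions and includes all singletons. Its **arity** is the size of the largest scope.
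- Each scope carries a function in $\mathcal C^s$. The objective $G$ is the sum of these functions.
- Two agents are adjacent in the **constraint graph** if they share a scope. This graph is connected.

The structure is **acyclic** if the bipartite incidence graph of variables and scopes is a tree.

**Definition 1.** In a *solver*, each agent knows the functions that involve its variable. Adjacent agents exchange nonempty self-delimiting bit strings asynchronously, so silence carries no information. Each agent outputs a value for its variable, and the assignment must satisfy $G\ge\max G-\varepsilon$. A randomized solver must achieve this with probability at least $2/3$ on every instance. The *cost* is the worst-case total number of bits.

Local computation, including evaluation of an agent's own functions, is unrestricted. Constants $C,c$ and asymptotic notation may depend on $s$ and the structure, but not on $\varepsilon$ or the functions.

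To describe D-Bay, fix a pseudo-tree, that is, a depth-first search tree of the constraint graph. Allocate each function to the lowest agent in its scope. Let $D_v$ be the subtree of $v$, and let $S_v$ be the set of proper ancestors of $v$ adjacent to $D_v$. The **width** is $w=\max_v|S_v|$. Let $U_v(x_{S_v})$ be the maximum, over the variables in $D_v$, of the sum of the functions allocated to $D_v$.

**Definition 2.** In a *sampling solver*, each agent uses only its allocated functions. A parent may repeatedly send a child $v$ a sample $x_{S_v}$. The reply is a number within a tolerance, chosen by the solver, of $U_v(x_{S_v})$. The solver must succeed for all replies within tolerance. Nothing else is sent upward, and the final assignment is chosen from the root downward.

The requirement on tolerances prevents a child from encoding other information in the digits of its reply.

## 4. Approximation and communication tools

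### 4.1 Approximation

**Lemma 1.** Suppose that a sum of utility functions is maximized over some variables, with the others fixed. Restricting any of the maximized variables to a grid of spacing at most $h$ that contains $0$ and $1$ loses $O(h^\sigma)$.

*Proof.* Round a maximizer to the grid. For $s\le1$, use the Hölder condition. For $s>1$, only interior coordinates move, and the corresponding partial derivatives vanish at the maximizer. The gradient is $(\sigma-1)$-Hölder, which gives the bound. ∎

If $P$ is the degree-$m$ Taylor polynomial of $f\in\mathcal C^s$ at the center of a cube of side $r$, then on that cube
$$|\partial^\beta(f-P)|\le C_1r^{s-|\beta|}\qquad(|\beta|\le m).\tag{1}$$
We use two facts about polynomials in $k+1$ variables.

**(P1)** If $\deg T\le m$ and $R\subseteq Q$ are cubes whose sides have ratio at most $\Lambda$, then $\max_Q|T|\le C_2\Lambda^m\max_R|T|$, with $C_2\ge1$. This follows by rescaling $R$ to the unit cube and using equivalence of norms.

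**(P2)** Divide a cube into $2^{(k+1)\ell}$ equal subcubes. The zero set of a nonzero polynomial of degree at most $D$ meets at most $C_{D,k}2^{k\ell}$ of them. This follows from the theorem of Wongkew (1993) that the $h$-neighborhood of such a set has volume $O_{D,k}(h)$ in a unit ball.

Fix a smooth function $b$ with $0\le b\le1$ and $b(0)=1$ that vanishes outside the open unit ball of the maximum norm. A **bump** of radius $h$ and height $\delta$ at $z$ is $\delta b((\cdot-z)/h)$.

Let $g$ have bounded derivatives up to order $m+1$, and let $\mathcal L$ be an affine map whose linear coefficients are bounded by $R\ge1$. Then
$$cR^{-s}\,g\circ\mathcal L\in\mathcal C^s\tag{2}$$
for a constant $c>0$ independent of $R$. Indeed, the $m$-th derivatives of $R^{-s}g\circ\mathcal L$ change over a distance $t$ by at most $CR^{m-s}\min\{1,Rt\}\le Ct^{s-m}$. In particular, any sum of disjoint bumps of radius $h\le1$ and height $ch^s$ belongs to $\mathcal C^s$.

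Finally, put $\psi_h(t)=t^2$ for $s\ge2$, and $\psi_h(t)=h^s(1-b(t/h))$ for $s<2$. On $[-1,1]$, these functions have Hölder norm of order $s$ bounded independently of $h\le1$. They satisfy
$$\psi_h\ge0,\qquad\psi_h(0)=0,\qquad\psi_h(t)\ge h^\sigma\ \text{ for }|t|\ge h.\tag{3}$$

### 4.2 Communication

The following published results will be used.

**(C1)** A $\mathcal C^s$ function of $d$ variables can be specified to uniform error $\varepsilon$ with $O(\varepsilon^{-d/s})$ bits (Kolmogorov & Tikhomirov, 1959).

**(C2)** Two parties holding subsets of an $N$-element set need $\Omega(N)$ bits to decide, with success probability $2/3$, whether the subsets intersect (Kalyanasundaram & Schnitger, 1992).

**(C3)** Suppose each of three parties knows a different pair out of three subsets of an $N$-element set. Deciding deterministically whether all three have a common element needs $\Omega(N)$ bits, even with broadcast messages (Rao & Yehudayoff, 2015).

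## 5. The sparse table algorithm

Consider an acyclic structure of arity at most $k+1$, and let $s>2k$. The solver describes each utility function only on the part of its domain that is needed to respond almost optimally to the parent.

Let $\rho=2^{-q}$ with an integer $q\ge2$. An *$r$-cube* is a closed dyadic cube of side $r$. For $f\in\mathcal C^s$ on $[0,1]\times[0,1]^k$ and a bounded upper semicontinuous function $W$ on $[0,1]^k$, write
$$F(x,y)=f(x,y)+W(y),\qquad V(x)=\max_yF(x,y).$$
The term $W$ represents the descendants, so it cannot be assumed smooth.

**Definition 3.** A family of $\rho$-cubes *serves* $x$ if its union contains a point $(x,y)$ with $F(x,y)\ge V(x)-\rho^s$.

A **table** for $f$ lists some $\rho$-cubes together with their Taylor polynomials, with coefficients rounded to multiples of $\rho^{\lceil s\rceil}$. Each entry takes $O(q)$ bits and is accurate to $O(\rho^s)$ on its cube. The table defines a function $\tilde f$, whose value at a point is the largest value given by a listed cube containing that point. Outside the listed cubes, $\tilde f=-\infty$.

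The algorithm has four phases.

**(1) Tree construction.** Root the incidence tree at an agent. Every function with several arguments now has one parent variable $x$ and a tuple $y$ of at most $k$ child variables.

**(2) Table selection.** Agent $v$ waits for the tables of its children. The tables from child $u$ determine $\widetilde W_u(x_u)$, the maximum of their sum for a given value of $x_u$. For each function with parent variable $x_v$, the agent sets $W(y)=\sum_u\widetilde W_u(y_u)$, summing over the child variables of that function. It tabulates the function on a smallest family that serves every $x\in[0,1]$. Its unary function is tabulated everywhere.

**(3) Table propagation.** The agent sends its own tables and all received tables to its parent.

**(4) Assignment propagation.** The root maximizes the sum of all tabulated functions. It rounds the maximizer to precision $\rho^s$ and sends it down the tree.

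## 6. Theoretical analysis

We first bound the size of the tables. We then prove a matching lower bound for arbitrary solvers, and finally treat sampling solvers.

### 6.1 Size of the tables

Keep the notation of Section 5, so that $s>2k$ and $m\ge2$. Let
$$\Gamma=\{(x,y):F(x,y)=V(x)\}$$
be the set of optimal pairs. We refine a cover of $\Gamma$ in stages. Where a mixed derivative of $f$ is large, $\Gamma$ meets few subcubes. Elsewhere, either $\Gamma$ again meets few subcubes, or the competing functions $f(\cdot,y)$ are almost parallel. The last case is handled first.

**Definition 4.** Let $I$ be an interval of length $r$. A set $I\times Y$ is *$\kappa$-flat* if, for all $y,y'\in Y$, the function $g=f(\cdot,y)-f(\cdot,y')$ satisfies $|g'|\le\kappa r$ and $|g''|\le\kappa$ on $I$.

**Lemma 2.** Let $I\times Y$ be $\kappa$-flat, with $r\ge\rho$ and $\kappa\ge r^{s-2}$. Then at most $12\sqrt{\kappa r^2/\rho^s}$ cubes of side $\rho$ suffice to serve all $x$ that have an optimal pair in $I\times Y$.

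*Proof.* For each such $x$, choose an optimal $y(x)\in Y$. Fix $y_0\in Y$ and let $x_0$ be the left endpoint of $I$. For $y\in Y$, the function
$$u_y(x)=F(x,y)-F(x,y_0)+\tfrac\kappa2(x-x_0)^2$$
is convex on $I$, and $|u_y'|\le2\kappa r$. Put $p(x)=u_{y(x)}'(x)$. Convexity, optimality at $x$, and convexity again give
$$
\begin{aligned}
u_{y(x)}(x')&\ge u_{y(x)}(x)+p(x)(x'-x)\\
&\ge u_{y(x')}(x)+p(x)(x'-x)\\
&\ge u_{y(x')}(x')-(p(x')-p(x))(x'-x).
\end{aligned}
$$
Consequently,
$$0\le V(x')-F(x',y(x))\le(p(x')-p(x))(x'-x).\tag{4}$$
In particular, $p$ is nondecreasing.

Let $\tau=\sqrt{\rho^s/(\kappa r^2)}$, so that $\tau\le(\rho/r)^{s/2}\le\rho/r\le1$. The quantity
$$\frac{x-x_0}{r}+\frac{p(x)}{\kappa r}$$
lies in $[-2,3]$. Divide this range into at most $6/\tau$ intervals of length at most $\tau$, and group the points $x$ accordingly.

Both summands are nondecreasing. Two points of one group therefore satisfy $|x'-x|\le r\tau\le\rho$ and $|p(x')-p(x)|\le\kappa r\tau$. By (4), the response $y(x)$ of any one member loses at most $\kappa r^2\tau^2=\rho^s$ throughout its group. Since the group has diameter at most $\rho$, two cubes serve it. ∎

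Now let $Q=I\times J$ be an $r$-cube, and let $\Lambda\ge2$ be a power of two. Call the subcubes of side $r/\Lambda$ *fine*. Let $P$ be the Taylor polynomial of $f$ on $Q$, and put $T_i=P_{xy_i}$ and $\eta=3C_1r^{s-2}$. By (1),
$$|f_{xy_i}-T_i|\le\eta/3\quad\text{on }Q.\tag{5}$$

**Definition 5.** The cube $Q$ is *twisted* if $\max_Q|T_{i_0}|>C_2\Lambda^m\eta$ for some $i_0$.

**Lemma 3.** If $Q$ is twisted, then $\Gamma$ meets at most $C\Lambda^k\log_2\Lambda$ of its fine cubes.

*Proof.* Let $Z$ be the zero set of the product of $T_{i_0}^2-\eta^2$ and all polynomials $T_i^2-T_j^2$ that are not identically zero. This product is nonzero and has bounded degree.

Consider a dyadic subcube $R$ of side at least $r/\Lambda$ that misses $Z$. The sign of $|T_{i_0}|-\eta$ is constant on $R$, and it is positive by (P1). The order of the numbers $|T_j|$ is also constant on $R$. Hence one index $i$ satisfies $|T_i|=\max_j|T_j|>\eta$ throughout $R$. By (5), $f_{xy_i}$ has a constant sign $\omega\in\{-1,1\}$ on $R$, and
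$$|f_{xy_j}|\le\tfrac43|T_i|\le2|f_{xy_i}|\quad\text{on }R\text{, for all }j.\tag{6}$$

Take $(x,y),(x',y')\in\Gamma\cap R$. Adding their optimality inequalities cancels $W$ and gives
$$
\begin{aligned}
0&\le f(x',y')-f(x',y)-f(x,y')+f(x,y)\\
&=\int_x^{x'}\!\!\int_0^1\sum_j f_{xy_j}\big(t,y+\theta(y'-y)\big)(y_j'-y_j)\,d\theta\,dt.
\end{aligned}\tag{7}
$$

Partition the fine cubes of $R$ into diagonals in the direction $e_x-\omega e_{y_i}$, and write $h=r/\Lambda$. Suppose the two pairs lie in cubes of one diagonal that are at least $2k$ steps apart. After ordering the pairs,
$$x'>x,\qquad\omega(y_i'-y_i)\le-(2k-1)h,\qquad|y_j'-y_j|\le h\quad(j\ne i).$$
By (6), the integrand in (7) is at most $-h|f_{xy_i}|<0$, a contradiction. Thus $\Gamma$ meets at most $2k$ cubes of each diagonal. If $R$ has side $2^{-\ell}r$, it has at most $2(2^{-\ell}\Lambda)^k$ diagonals.

Apply this to the maximal subcubes $R$ that miss $Z$. For $\ell\ge1$, such a cube has a parent that meets $Z$. By (P2), there are at most $C2^{k\ell}$ of them at level $\ell$. Each level $0\le\ell\le\log_2\Lambda$ therefore contributes at most $C\Lambda^k$ fine cubes. All remaining fine cubes meet $Z$, and (P2) bounds their number by $C\Lambda^k$. ∎

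**Lemma 4.** Let $\mathcal Q$ be a family of untwisted $r$-cubes over the same interval $I$. Then $\Gamma\cap\bigcup\mathcal Q$ is covered by at most $4m\Lambda^k|\mathcal Q|$ fine cubes and at most $\Lambda^{2m}$ sets $I\times Y$ that are $C\Lambda^{2m}r^{s-2}$-flat.

The number of flat sets does not depend on $|\mathcal Q|$. This is the source of the saving.

*Proof.* Divide $I$ into $\Lambda$ equal closed subintervals. A cube $I\times J$ *occupies* a subinterval $I'$ if $\Gamma$ meets $I'\times J$. If it occupies fewer than $4m$ subintervals, then $4m\Lambda^k$ fine cubes cover its optimal pairs.

Give every other cube a *label* consisting of $2m$ pairwise disjoint subintervals $I_1<\dots<I_{2m}$ that it occupies. There are at most $\Lambda^{2m}$ labels. We show that the union of the cubes with a given label is flat.

Let $I\times J$ and $I\times J'$ have that label, possibly with $J=J'$. Take $y\in J$ and $y'\in J'$, and let $g=f(\cdot,y)-f(\cdot,y')$. The cubes are untwisted. By (5), for fixed $x$ the derivative $f_x(x,\cdot)$ varies by at most $\Delta=C\Lambda^mr^{s-1}$ within $J$, and likewise within $J'$.

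For $1\le i\le m$, choose optimal pairs $(a,z)\in I_{2i-1}\times J$ and $(a',z')\in I_{2i}\times J'$. The function $F(\cdot,z)-F(\cdot,z')$ is nonnegative at $a$ and nonpositive at $a'>a$. Its derivative is thus nonpositive somewhere between them, and $g'\le2\Delta$ at that point. Exchanging the roles of the cubes gives a point with $g'\ge-2\Delta$. By continuity, the convex hull of $I_{2i-1}\cup I_{2i}$ contains a point $a_i$ with $|g'(a_i)|\le2\Delta$.

The points $a_1,\dots,a_m$ are at least $r/\Lambda$ apart. Their Lagrange basis polynomials are therefore bounded on $I$ by $\Lambda^{m-1}$, with derivatives bounded by $m\Lambda^{m-1}/r$.

The degree-$(m-1)$ Taylor polynomial $p$ of $g'$ satisfies $|g'-p|\le Cr^{s-1}$ and $|g''-p'|\le Cr^{s-2}$ on $I$. In particular, $|p(a_i)|\le C\Lambda^mr^{s-1}$. Expanding $p$ in the Lagrange basis gives
$$|g'|\le C\Lambda^{2m}r^{s-1},\qquad|g''|\le C\Lambda^{2m}r^{s-2}\quad\text{on }I.\qquad∎$$

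**Lemma 5.** For every $f$ and $W$, there is a family of at most $\rho^{-(k+1-2k/s)}q^{C\log q}$ cubes that serves all of $[0,1]$. The constant depends only on $s$ and $k$.

*Proof.* Let $r_0\le1$ be the power of two with $\rho^{1-2k/s}\le r_0<2\rho^{1-2k/s}$. Put $t^*=\log_2(r_0/\rho)\le q$ and $\theta=(s-2)/(6m)$. Define
$$t_0=0,\qquad t_{j+1}=\min\{t^*,\,t_j+1+\lfloor\theta t_j\rfloor\},\qquad r_j=2^{-t_j}r_0.$$
Before the cap applies, $t_{j+1}\ge\max\{1,(1+\theta)t_j\}$. Hence $r_{j^*}=\rho$ for a first index $j^*=O(\log q)$. For $j<j^*$, the ratios $\Lambda_j=r_j/r_{j+1}\ge2$ satisfy
$$\Lambda_j^{3m}\le2^{3m}(r_0/r_j)^{s/2-1}.\tag{8}$$

We maintain a family $\mathcal Q_j$ of $r_j$-cubes such that every $x$ is either already served or has an optimal pair in $\bigcup\mathcal Q_j$. Initially, $\mathcal Q_0$ contains all $r_0$-cubes. At stage $j$, apply Lemmas 3 and 4 with $\Lambda=\Lambda_j$. Serve the flat sets by Lemma 2, and let $\mathcal Q_{j+1}$ consist of the fine cubes in the covers.

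There are $1/r_j$ intervals $I$. By (8), the number of $\rho$-cubes spent on flat sets at stage $j$ is at most
$$\frac{C}{r_j}\Lambda_j^{3m}\Big(\frac{r_j}{\rho}\Big)^{s/2}\le\frac{C}{r_0}\Big(\frac{r_0}{\rho}\Big)^{s/2}\le\frac{C}{r_0\rho^k}.$$
Moreover, $|\mathcal Q_{j+1}|\le Cq\Lambda_j^k|\mathcal Q_j|$, so
$$|\mathcal Q_{j^*}|\le(Cq)^{j^*}r_0^{-k-1}\Big(\frac{r_0}{\rho}\Big)^k=\frac{(Cq)^{j^*}}{r_0\rho^k}.$$
This last family serves all remaining points. Summing the counts and using $r_0\ge\rho^{1-2k/s}$ proves the lemma. ∎

For $s\ge2$, define
$$\alpha_k(s)=\min\Big\{\frac12,\ \frac1s+\frac{k(s-2)}{s^2}\Big\}.$$
This is less than $1/2$ exactly when $s>2k$.

**Theorem 1.** Let $s\ge2$. Every fixed acyclic structure of arity at most $k+1$ has a deterministic solver of cost
$$\varepsilon^{-\alpha_k(s)}\,(\log(1/\varepsilon))^{O(\log\log(1/\varepsilon))}.$$

*Proof.* For $s\le2k$, use dynamic programming on a grid of spacing $c\sqrt\varepsilon$. For each grid value of its variable, an agent reports the optimal grid utility of its subtree with $O(\log(1/\varepsilon))$ bits. Lemma 1 bounds the error.

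For $s>2k$, use the algorithm of Section 5. Let $W_v(x_v)$ be the true optimal utility of the subtree of $v$ in the incidence tree. We claim that $\widetilde W_v$ is upper semicontinuous and within $O(\rho^s)$ of $W_v$.

Semicontinuity is preserved by sums and by maximization over a compact set. Since every $x$ is served, each selected table satisfies
$$\Big|\max_y\big(\tilde f(x,y)+W(y)\big)-\max_y\big(f(x,y)+W(y)\big)\Big|\le C\rho^s.$$
The claim follows by induction from the leaves.

The sum $\widetilde G$ of all tabulated functions thus satisfies $\max\widetilde G\ge\max G-C\rho^s$. Also, $\widetilde G\le G+C\rho^s$ everywhere. The maximizer found by the root therefore loses $O(\rho^s)$. Rounding loses another $O(\rho^s)$, since $G$ is Lipschitz.

Take $\rho^s$ comparable to a sufficiently small multiple of $\varepsilon$. Lemma 5 bounds each table, and functions with fewer child variables have a smaller exponent. Each table crosses a bounded number of edges. ∎

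### 6.2 Lower bound for arbitrary solvers

**Lemma 6.** Split the agents into two groups, Alice and Bob. Consider instances indexed by subsets $A,B$ of an $N$-element set, in which the functions known to Alice depend only on $A$, and those known to Bob only on $B$. Suppose that:

1. if $A\cap B\ne\emptyset$, then $\max G\ge2\delta$;
2. from her variables in any assignment with $G>\delta$, Alice can identify an element of $A\cap B$.

Then every randomized solver with $\varepsilon<\delta$ has cost $\Omega(N)$ as $N\to\infty$.

*Proof.* The two groups simulate the solver, with constant overhead per message between them. Alice sends her candidate element using $O(\log N)$ bits, and both check membership. This decides whether $A$ and $B$ intersect, so (C2) applies. ∎

The construction below stores one bit in each of many bumps. A periodic penalty makes each bump visible in $V$ only on its own short interval of $x$.

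**Theorem 2.** Let $k\ge1$ and $s\ge2$.

- If $s>2k$, there is an acyclic structure of arity $k+1$ on which every randomized solver has cost $\Omega(\varepsilon^{-\alpha_k(s)})$. For $k=1$, a path of four agents suffices.
- If $s\le2k$, then for each $\beta<1/2$ there is such a structure on which every randomized solver has cost $\Omega(\varepsilon^{-\beta})$.

*Proof.* Fix an integer $L\ge1$, which will determine the structure. For an integer $M\ge2$, put
$$u=\max\Big\{s,\ 2k+\frac{s-2}{L}\Big\},\quad n=M^L,\quad K=\lfloor n^{(u-2k)/s}\rfloor,\quad N=Kn^k,\quad\delta=\gamma n^{-u}.$$
We first choose a small constant $c>0$, and then a small constant $\gamma\le c/(10k)^2$. The definitions give
$$1\le K\le n,\qquad K^2\le K^s\le n^{u-2k},\qquad M^{s-2}\le n^{u-2k},\qquad N^2\le n^u.\tag{9}$$

**The instance.** The map $\phi(y)=\sum_{i=1}^k n^{1-i}y_i$ sends the lattice $\{0,1/n,\dots,(n-1)/n\}^k$ bijectively to $\{0,n^{-k},\dots,1-n^{-k}\}$. Every point of $\Xi=\{0,1/N,\dots,1-1/N\}$ therefore has a unique representation
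$$\xi=\frac{j+\phi(\zeta)}K,$$
with an integer $0\le j<K$ and a lattice point $\zeta$.

Let $b_\xi$ be the bump of height $\delta$ and radius $1/(10n)$ at $(\xi,\zeta)$. These bumps are disjoint: two centers either have different lattice points, or differ in $x$ by at least $1/K\ge1/n$.

For $A\subseteq\Xi$, Alice has variables $x,y_1,\dots,y_k$ and the function
$$f_A(x,y)=\sum_{\xi\in A}b_\xi(x,y)-cK^{-s}\sin^2\big(\pi(Kx-\phi(y))\big).$$
To each $y_i$ with $i<k$, she attaches a path of new variables $z_{i,1},\dots,z_{i,L-1}$ with the utilities
$$-cM^{-s}\sin^2\big(\pi(Mz_{i,t-1}-z_{i,t})\big),\qquad t=1,\dots,L.$$
Here $z_{i,0}=y_i$, and $z_{i,L}$ is the constant $0$.

Bob has a copy of this construction for $B\subseteq\Xi$, with primed variables. The two copies are joined by the utility $-c(x-x')^2$. The structure is acyclic and independent of $M$. All functions lie in $\mathcal C^s$ by (2), since $u\ge s$.

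**One side.** Let $G_A$ be the sum of Alice's utilities, excluding the joining term. Then $G_A\le\delta$. Equality holds for $x=\xi\in A$ and $y=\zeta$, with $z_{i,t}$ the fractional part of $M^t\zeta_i$. We claim that
$$G_A>0\quad\Longrightarrow\quad|x-\xi|\le\frac1{5N}\ \text{ for some }\xi\in A.\tag{10}$$

If $G_A>0$, then $b_\xi(x,y)>0$ for some $\xi\in A$, and each penalty is less than $\delta$. Write $\|t\|$ for the distance from $t$ to $\mathbb Z$, so that $\sin^2(\pi t)\ge4\|t\|^2$. For $i<k$,
$$ny_i=\sum_{t=1}^LM^{L-t}(Mz_{i,t-1}-z_{i,t}),\qquad\text{and hence}\qquad\|ny_i\|\le M^{L-1}\sqrt{\delta M^s/c}.$$
Inside the bump, $|y_i-\zeta_i|=\|ny_i\|/n$. By (9),
$$|y_i-\zeta_i|\le\sqrt{\delta M^{s-2}/c}\le\frac{n^{-k}}{10k}\qquad(i<k).$$
Together with $|y_k-\zeta_k|<1/(10n)$, this gives
$$|\phi(y)-\phi(\zeta)|\le\Big(\frac15-\frac1{10k}\Big)n^{-k}.$$

The number $K(x-\xi)-(\phi(y)-\phi(\zeta))$ differs from $Kx-\phi(y)$ by an integer. Its absolute value is less than $1/10+1/5<1/2$, and therefore equals $\|Kx-\phi(y)\|$. The penalty in $f_A$ bounds this by $\sqrt{\delta K^s/c}\le n^{-k}/(10k)$. Thus $K|x-\xi|\le n^{-k}/5$, which is (10).

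**The reduction.** If $A$ and $B$ intersect, the objective reaches $2\delta$. Conversely, $G>\delta$ forces both $G_A>0$ and $G_B>0$. By (10), $x$ and $x'$ are then within $1/(5N)$ of points $\xi\in A$ and $\xi'\in B$. If $\xi\ne\xi'$, the joining penalty is at least $9c/(25N^2)\ge\delta$ by (9), which contradicts $G>\delta$. So $\xi\in A\cap B$, and Lemma 6 applies.

For small $\varepsilon$, take the largest $M$ with $\delta>\varepsilon$. The cost is
$$\Omega(N)=\Omega(\varepsilon^{-\beta_L}),\qquad\beta_L=\frac{k+(u-2k)/s}{u}.$$
If $s>2k$, any $L\ge(s-2)/(s-2k)$ gives $u=s$ and $\beta_L=\alpha_k(s)$. For $k=1$ no paths are attached, so the agents form the path $y_1,x,x',y_1'$. If $s\le2k$, then $u\to2k$ and $\beta_L\to1/2$ as $L\to\infty$. ∎

### 6.3 Sampling solvers

**Theorem 3.** Let $s>0$, and fix a structure and a pseudo-tree of width $w$. Every randomized sampling solver sends $\Omega(\varepsilon^{-w/\sigma})$ samples in the worst case. A deterministic sampling solver on an equidistant grid attains this order.

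*Proof.* For the upper bound, take grid spacing $h$ of order $c\varepsilon^{1/\sigma}$. To answer a sample, an agent tries all its grid values and queries its children, storing their replies for reuse. The edge above $v$ carries $O(h^{-|S_v|})$ samples. By Lemma 1 and induction from the leaves, tolerances of order $h^\sigma$ can be met on all edges. Choosing the best grid values from the root downward then loses $O(h^\sigma)$.

For the lower bound, choose $v$ with $|S_v|=w$. For each $a\in S_v$, choose a neighbor $u(a)\in D_v$. Let $c$ be small, assume $2\varepsilon\le c$, and put $h=(2\varepsilon/c)^{1/\sigma}$. For a hidden point $z\in(2h\mathbb Z\cap[0,1])^{S_v}$, take
$$G=2\varepsilon x_v-c\sum_{\{u,u'\}}(x_u+x_{u'}-2x_ux_{u'})-c\sum_{a\in S_v}x_{u(a)}\psi_h(x_a-z_a).$$
The first sum runs over the tree edges within $D_v$. Place each term in a scope containing its variables. These scopes are all allocated to $D_v$, and the functions lie in $\mathcal C^s$ for small $c$.

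The objective is affine in each variable of $D_v$, so it suffices to maximize over values in $\{0,1\}$. If these values are not all equal, some tree edge costs $c\ge2\varepsilon$. Hence
$$U_v(x_{S_v})=\max\Big\{0,\ 2\varepsilon-c\sum_{a\in S_v}\psi_h(x_a-z_a)\Big\}.$$
By (3), this vanishes outside the open cube of radius $h$ around $z$. There are at least $(2h)^{-w}$ such cubes, and they are disjoint. A successful output must have $x_{S_v}$ in the correct cube.

Let the replies of $v$ be exact, choose $z$ uniformly, and fix the random choices of the solver. The agents outside $D_v$ receive only zeros from $v$ until a sample hits the correct cube. With $t$ samples and one final output, they succeed with probability at most $(t+1)(2h)^w$. Thus $t=\Omega(h^{-w})$. ∎

On these instances, each agent in $D_v$ attains its optimum at $0$ or $1$. Its replies are therefore exact whenever all agents sample both endpoints and return the best value found. The analysis of Fransman et al. (2020) also assumes that the endpoints are sampled. Under that convention, the lower bound applies to D-Bay with finite sampling budgets, for any kernel and acquisition function.

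### 6.4 Summary

For $s\ge2$, the supremum of the optimal communication exponent over acyclic structures of arity at most $k+1$ is exactly $\alpha_k(s)$. One deterministic pass up the tree and one pass down attain it. Sampling solvers have exponent at least $1/2$ on every structure, however large $s$ is.

## 7. Results for binary constraint graphs

Suppose that there is one function for each vertex and each edge of the constraint graph. A single edge counts as a star.

**Theorem 4.** For every $s>0$ and every fixed connected graph, the optimal deterministic cost is $\varepsilon^{-e+o(1)}$, with $e$ as follows.

| Constraint graph | $0<s\le2$ | $s>2$ |
|---|---|---|
| Star | $1/s$ | $1/s$ |
| Any other tree | $1/s$ | $2(s-1)/s^2$ |
| Graph with a cycle | $2/s$ | $2/s$ |

The same exponents hold for randomized solvers on trees and on graphs with a cycle of length at least four.

*Proof.* In a star, the center knows all binary functions, and the leaves send their unary functions by (C1). In any graph, sending all functions to one agent costs $O(\varepsilon^{-2/s})$. On a tree with $s\le2$, dynamic programming on the grid of Lemma 1 costs $O(\varepsilon^{-1/s}\log(1/\varepsilon))$. Theorem 1 gives the remaining upper bound, since $\alpha_1(s)=2(s-1)/s^2$.

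A tree other than a star contains a path of four agents. Setting all other functions to zero, the proof of Theorem 2 gives its lower bound for $s>2$. The lower bounds with exponents $1/s$ and $2/s$ use standard reductions, given in Appendix A. ∎

For binary functions, the child could select the table in phase (2) itself. The gain of Theorem 1 over sampling solvers therefore persists on trees under the exclusive allocation of functions used by D-Bay.

For Lipschitz functions, the grid already has the optimal exponent on trees. On graphs with cycles, the optimal deterministic exponent is $2$, whereas sampling solvers have exponent $w$.

## 8. Conclusions

Within the message format of D-Bay, adaptive sampling cannot improve the worst-case order of a grid. This is compatible with its reported advantage on random sensor problems. With unrestricted messages, the grid exponent can be lowered uniformly over acyclic problems of arity at most $k+1$ when $s>2k$, and cannot when $2\le s\le2k$. Sparse tables attain the optimal exponent for this class.

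The results concern communication only, and we have not bounded the time needed to select a table. The dependence on the number of agents and the need for the subpolynomial factor in Theorem 1 remain open. So do vector-valued variables, and the randomized exponent of graphs that have cycles but only of length three.

## Appendix A. Lower bounds for edges and cycles

All functions not mentioned are zero. The constant $\gamma>0$ is chosen sufficiently small after $c$.

**An edge.** Let $A,B$ be subsets of a grid of spacing $4h$ in $[0,1]$. Give the two endpoints unary functions with bumps of radius $h$ and height $\delta=\gamma h^s$ at $A$ and $B$, respectively. Put $-c\psi_h(x-x')$ on the edge. Alice is the first endpoint, and Bob comprises all other agents.

A common element gives utility $2\delta$. Utility above $\delta$ requires both variables to lie in bumps. By (3), different centers incur a penalty of at least $ch^\sigma\ge\delta$. Lemma 6 gives cost $\Omega(1/h)=\Omega(\varepsilon^{-1/s})$.

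**A cycle $1,\dots,\ell$ with $\ell\ge4$.** Now let $A,B$ be subsets of a grid of spacing $4h$ in $[0,1]^2$. Use bumps of the same radius and height, at $A$ in the variables $(x_1,x_2)$ and at $B$ in the variables $(x_4,x_3)$. On every other cycle edge $\{i,j\}$, put $-c\psi_{h/\ell}(x_i-x_j)$. Alice comprises agents $1$ and $2$.

Again, a common element gives utility $2\delta$. If the two pairs lie in bumps with different centers, then $|x_2-x_3|\ge2h$ or $|x_1-x_4|\ge2h$. Some penalized edge then has a difference of at least $h/\ell$, which costs at least $c(h/\ell)^\sigma\ge\delta$. Lemma 6 gives cost $\Omega(h^{-2})=\Omega(\varepsilon^{-2/s})$.

**A triangle.** We adapt the reduction of Drucker, Kuhn, and Oshman (2014), which uses the construction of Ruzsa and Szemerédi (1978). By Behrend (1946), there is a set $E\subseteq\{1,\dots,n\}$ of size $n^{1-o(1)}$ without nontrivial three-term arithmetic progressions. Consider the $n^{2-o(1)}$ triples
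$$\frac1{3n}(a,\,a+d,\,a+2d),\qquad1\le a\le n,\quad d\in E.$$
Take three sets $A_{12},A_{23},A_{13}$ of such triples. The function on edge $ij$ has bumps of radius $1/(10n)$ and height $\delta=\gamma n^{-s}$ at the $(i,j)$-projections of $A_{ij}$. Each agent of the triangle knows a different pair of these sets.

A common triple gives utility $3\delta$. Utility above $2\delta$ requires all three functions to be positive. The three bump centers then agree in their shared coordinates, so their differences satisfy $d_{12}+d_{23}=2d_{13}$. By the choice of $E$, the differences are equal, and the centers come from a common triple.

After running a solver with $\varepsilon<\delta$, the three agents can announce the grid points nearest their outputs and check this triple with $O(\log n)$ bits. One of them simulates all agents outside the triangle. By (C3), the deterministic cost is at least $n^{2-o(1)}=\varepsilon^{-2/s+o(1)}$. ∎
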